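# Adjusting for Many Covariates in Logistic and Cox Models: Finite-Sample Valid Confidence Intervals by Symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials often report a covariate-adjusted odds ratio or hazard ratio. Randomization does not protect estimates of these conditional effects from the bias caused by fitting many coefficients. We construct a confidence interval for any linear contrast in a correctly specified logistic model, or in a correctly specified Cox model with continuous failure times and independent censoring. Its coverage is at least nominal for every sample size, dimension, design matrix and coefficient vector. When the data are too weak, it is the whole line.

To study its length, we assume that the $n$ patients are i.i.d., that the covariates and the linear predictor are bounded, and that the information per patient is bounded below. For the Cox model, a fixed fraction of patients must also remain at risk until follow-up ends. The length is then $O_{\mathbb P}(n^{-1/2})$ with up to $cn/\log n$ coefficients, for a small constant $c$. With $o(n/\log n)$ coefficients, it can be brought within any factor $1+\varepsilon$ of the efficient Wald length. Neither sparsity nor Gaussian covariates are required. For both models, a trial with treatment-by-site interactions shows that the order $n/\log n$ cannot be improved under these assumptions.

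The main tool is a hinge loss with random margins. Whenever its minimizer passes an observable check, its error equals a random vector whose distribution is exactly symmetric about zero.

**Keywords:** Randomized Clinical Trials, Covariate Adjustment, Logistic Regression, Cox Regression, Finite-Sample Inference

## 1 Introduction

Regulatory guidance encourages covariate adjustment in randomized clinical trials (RCTs), but it does not settle what to do when the number $p$ of covariates is large relative to the sample size $n$ [1]. For the marginal average treatment effect, the bias can be removed by exploiting the randomization [2]. Zhao et al. [3] recently extended this approach to generalized linear working models by jackknifing the score equation. With known assignment probabilities, their estimator JASA is exactly unbiased for all $n$ and $p$. Their normal approximation is stated for $p=o(n^{2/3})$. They leave open the treatment of time-to-event outcomes and of other effect measures for binary outcomes [4, 5].

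Conditional odds ratios and hazard ratios raise a new difficulty. The unbiasedness of JASA rests on an augmentation term that has mean zero whatever the leave-one-out prediction may be. The logistic and Cox scores have no such property. Their means contain terms quadratic in the prediction errors, even when the predictions come from an independent sample.

We therefore ask two questions. Can inference on these effects have a guarantee that, like the unbiasedness of JASA, holds for every $n$ and $p$? How many covariates can it accommodate before it loses precision?

### Main contributions

We answer both questions for correctly specified logistic and Cox models with $q$ coefficients. Our interval has three properties.

1. **Validity.** Its coverage is at least $1-\alpha$ for all $n$, $q$, designs and coefficients (Theorem 2). In the Cox model, the continuous cumulative baseline hazard and the independent censoring mechanism are arbitrary.
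2. **Near efficiency.** Under the boundedness, information and follow-up conditions in Assumption 3, its length is of the parametric order if $q\le cn/\log n$. It can be made arbitrarily close to the Wald length if $q=o(n/\log n)$ (Corollary 1). Theorem 3 covers fixed designs with bounded linear predictors and small leverage.
3. **Optimal range of dimensions.** Within the class of Assumption 3, no estimator of the treatment coefficient is uniformly $\sqrt n$-consistent once $q\ge Cn/\log n$ (Theorem 4). The example uses treatment-by-site interactions.

The method never estimates the bias. We build pilot estimators whose errors are symmetric (Theorem 1), and a score whose mean is an odd function of the pilot error. The conditional bias of the resulting one-step estimator is then as likely to be negative as positive. A few independent pilots bracket it. Because reproducibility is a central concern in [3], we also give a version that does not depend on a random seed (Proposition 1).

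Several ingredients are borrowed. Symmetric errors are known to make many regression estimators symmetric [6], and Powell [7] restored such symmetry in censored regression by trimming. Bracketing a parameter by independent median-unbiased estimates is the idea behind Hartigan's typical values [8] and the HulC [9]. The hinge and insensitive losses are from support vector machines [10]. Our lower bound uses moment matching [11, 12]. To our knowledge, the coupling in Theorem 1 and the resulting guarantees are new.

### Notation

We write $g(u)=1/(1+e^{-u})$, $u_+=\max(u,0)$, and $\Phi$ for the standard normal distribution function. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. The constants $c,C>0$ may change from line to line. They never depend on the sample size or the dimension.

### Organization

Section 2 gives the model and reviews earlier methods. Section 3 presents the interval and its guarantees. Section 4 specializes them to binary and time-to-event outcomes. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

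## 2 Setup and a Review of Existing Approaches

We treat both models through Cox's partial likelihood [13]. The data consist of $N$ blocks, each with $m\ge2$ units. Unit $i$ has a fixed regressor $Z_i\in\mathbb R^q$. For units in the same block and a subset $R$ of that block, put

$$
D_{il}=Z_i-Z_l,\qquad p_i(R;b)=\frac{\exp(Z_i^\top b)}{\sum_{l\in R}\exp(Z_l^\top b)}\quad(i\in R).
$$

Throughout, a *pair* means two units of the same block.

**Assumption 1.** The blocks are independent, and each is observed in at most $m$ steps. At each step, a nonempty risk set $R$ of units not yet selected is presented, and one of its members is selected. Given the earlier steps, and given that the present step occurs with risk set $R$, unit $i\in R$ is selected with probability $p_i(R;\beta)$.

No model is imposed on the risk sets. Two cases matter to us.

- A logistic observation $(Z,Y)$ is a block with regressors $Z$ and $0$ and a single step. The first unit is selected when $Y=1$.
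- In the Cox model, a block is a prespecified group of $m$ patients. Its steps are the observed failures in that group.

The target is $\theta=v^\top\beta$ for a given $v\ne0$. The observed information in block $a$ is

$$
H_a(b)=\sum_{\text{steps of }a}\ \sum_{\{i,l\}\subset R}p_i(R;b)\,p_l(R;b)\,D_{il}D_{il}^\top .
$$

Let $\mathcal I_a=\mathbb EH_a(\beta)$ and $\mathcal I=\sum_a\mathcal I_a$. When $\mathcal I$ is invertible, define

$$
\sigma^2=v^\top\mathcal I^{-1}v,\qquad h=\max_{\text{pairs}}D_{il}^\top\mathcal I^{-1}D_{il}.
$$

Thus $\sigma$ is the classical standard error, and $h$ is a maximal leverage. The benchmark is the Wald length $2\Phi^{-1}(1-\alpha/2)\,\sigma$.

Existing approaches fall into four groups.

- **Finite-sample methods.** Exact logistic regression conditions on the nuisance sufficient statistic [14]. With generic continuous covariates, that statistic determines all outcomes, so the conditional law is degenerate. Universal inference is always valid [15], but it can be very conservative when there are many nuisance parameters [16]. The nonasymptotic likelihood ratio bounds in [17] concern the whole coefficient vector.
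- **Likelihood and first-order corrections.** Classical normal approximations require $q^2/n$ to be small, up to logarithms [18, 19]. Modified scores reduce mean or median bias [20, 21]. The jackknife extends the range to about $n^{2/3}$ [22].
- **Higher-order corrections.** Smooth functionals can be estimated efficiently for $q\le n^\gamma$ with $\gamma<1$ [23]. Chang and Kuchibhotla [24] reach $q\log^2n=o(n)$, with applications to precision matrices and linear projection parameters. Orthogonal moments for likelihood models are studied in [25].
- **Proportional asymptotics.** Inference with $q\asymp n$ is available for Gaussian covariates and certain related designs [26, 27].

We know of no earlier interval that is valid without restrictions on the design or the coefficients, yet has nearly the Wald length in nearly linear dimension.

## 3 The New Symmetrization-Based Methodology

### 3.1 A pilot estimator with random margins

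Let $A$ be a finite index set. Suppose that the signs $S_a\in\{-1,1\}$, $a\in A$, are independent and satisfy

$$
\mathbb P(S_a=1)=g(D_a^\top\beta) \tag{1}
$$

for fixed vectors $D_a$. Choose $M>0$. Independently of everything else, draw fair coins $K_a\in\{0,1\}$ and exponential variables $E_a$ with mean $2$. Define

$$
\mathcal L(b)=\sum_{a\in A}K_a\,(E_a-M-S_aD_a^\top b)_+^2. \tag{2}
$$

We say that the fit is **accepted** if $\mathcal L$ has a unique minimizer $\tilde\beta$ and

$$
\max_{a\in A}|D_a^\top\tilde\beta|<M. \tag{3}
$$

The maximum includes the indices with $K_a=0$. Minimizing (2) is a convex quadratic program, and uniqueness can be checked by linear programming.

**Theorem 1.** *Assume (1), with any design, any $\beta\in\mathbb R^q$ and any $M>0$. There is a random vector $\delta^*$, determined by $\beta$ and $(S_a,K_a,E_a)_{a\in A}$, such that $\delta^*$ and $-\delta^*$ have the same law and*

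$$
\tilde\beta-\beta=\delta^*\quad\text{whenever the fit is accepted.}
$$

**Remark 1.** The proof exhibits a hidden linear model with independent symmetric errors. On the region (3), the loss (2) equals a symmetric loss for that model. Exponential margins are the right choice because shifting an exponential density multiplies it by a constant, and this constant absorbs the odds $\exp(D_a^\top\beta)$. The coins reserve enough probability to complete the hidden errors outside the region (3), however large $\beta$ is. For $|u|\le M$, averaging $(E_a-M-Su)_+^2$ over the margin gives $8e^{-M/2}e^{-Su/2}$, which is the exponential loss of boosting [28].

Each block supplies an observation of the form (1), as follows. Choose a pair $i<l$ uniformly at random. Let $I_{il}$ indicate that $i$ is selected from a risk set containing $l$. Then $I_{il}+I_{li}\le1$, and

$$
\mathbb EI_{il}=\mathbb E\sum_{\text{steps}}\mathbf 1\{i,l\in R\}\,p_i(R;\beta)=e^{D_{il}^\top\beta}\,\mathbb EI_{li}. \tag{4}
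$$

Call the pair *informative* if $I_{il}+I_{li}=1$. Conditionally on this event, $S_a=I_{il}-I_{li}$ satisfies (1) with $D_a=D_{il}$. For logistic data, every pair is informative and $S_a=2Y_a-1$.

### 3.2 A score with odd mean, and the interval

For two coefficient vectors $b$ and $b'$, define

$$
U_a(b,b')=\sum_{\text{steps }(R,i)\text{ of }a}\ \sum_{l\in R}p_l(R;b)\exp\{D_{il}^\top(b-b')/2\}\,D_{il}, \tag{5}
$$

where $i$ is the selected unit. When $b=b'$, this is the partial likelihood score. In particular, $U_a(\beta,\beta)$ is a sum of martingale differences with covariance $\mathcal I_a$.

Suppressing $R$ from the notation, we have

$$
p_i(\beta)\,p_l(b)\,e^{D_{il}^\top(b-\beta)/2}=\{p_i(\beta)p_l(\beta)p_i(b)p_l(b)\}^{1/2}.
$$

The right side is symmetric in $i$ and $l$. Let $\omega_{il}(b)$ be its expected sum over the steps whose risk set contains both units. Combining the terms $(i,l)$ and $(l,i)$ gives

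$$
\mathbb EU_a(b,\beta+\delta)=-2\sum_{\text{pairs of }a}\omega_{il}(b)\sinh(D_{il}^\top\delta/2)\,D_{il}. \tag{6}
$$

For every $b$, this is an odd function of $\delta$. Note also that $\mathcal I_a=\sum_{\text{pairs of }a}\omega_{il}(\beta)D_{il}D_{il}^\top$.

Fix $\alpha\in(0,1)$ and an integer $k$ with $2^{2-k}<\alpha$. Put

$$
z=\Phi^{-1}(1-\alpha/2+2^{1-k}),\qquad \rho=(k+1)^{-2},\qquad \kappa=k/(k+1).
$$

**Algorithm 1.**

1. Assign each block independently to one of the pilot folds $0,\dots,k$, each with probability $\rho$, or to the main sample $J$, with probability $\kappa$.
2. In each pilot fold $j$, choose one random pair per block. Minimize (2) over the informative pairs to obtain $\tilde\beta_j$.
3. Let $\hat H=\sum_{a\in\text{fold }0}H_a(\tilde\beta_0)$. If some fit is not accepted, or if $\hat H$ is singular, return $\mathbb R$. Otherwise put $x=(\rho/\kappa)\hat H^{-1}v$.
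4. For $j=1,\dots,k$ and $a\in J$, put $X_{aj}=x^\top U_a(\tilde\beta_0,\tilde\beta_j)$. Compute
$$
\hat\theta_j=v^\top\tilde\beta_j+\sum_{a\in J}X_{aj},\qquad
\ell_j=z\Big(\sum_{a\in J}X_{aj}^2\Big)^{1/2}+2^k(2+z)\,\bar c_j,
$$
where $\bar c_j=m\max_{\text{pairs}}\big[\,|x^\top D_{il}|\exp\{|D_{il}^\top(\tilde\beta_0-\tilde\beta_j)|/2\}\big]$.
5. Return $[\hat L,\hat U]$, where $\hat L=\min_j(\hat\theta_j-\ell_j)$ and $\hat U=\max_j(\hat\theta_j+\ell_j)$.

**Theorem 2.** *Under Assumption 1, for every $N$, $m$, $q$, design, $\beta\in\mathbb R^q$ and $M>0$,*

$$
\mathbb P(\hat L>\theta)\le\alpha/2,\qquad \mathbb P(\hat U<\theta)\le\alpha/2.
$$

### 3.3 Length of the interval

The following conditions affect the length only. Coverage holds without them.

**Assumption 2.** The quantities $\alpha,k,m,M$ are fixed and $N\to\infty$. The dimension, design, coefficients and contrast may change with $N$. The matrix $\mathcal I$ is invertible, and $\max_{\text{pairs}}|D_{il}^\top\beta|\le M-1$.

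**Theorem 3.** *There is a constant $c_0>0$, depending only on $k,m,M$, with the following property. Under Assumptions 1–2, if $h\log N\le c_0$, then*

$$
\frac{\hat L-\theta}{\sigma}=W-z\sqrt{1+1/k}+O_{\mathbb P}\big(\sqrt{h\log N}\big),
$$

$$
\frac{\hat U-\theta}{\sigma}=W+z\sqrt{1+1/k}+O_{\mathbb P}\big(\sqrt{h\log N}\big),
$$

*where*

$$
W=\frac1{\kappa\sigma}\sum_{a\in J}v^\top\mathcal I^{-1}U_a(\beta,\beta)\ \overset{\rm d}{\longrightarrow}\ \mathcal N(0,1+1/k).
$$

The length is therefore $O_{\mathbb P}(\sigma)$. If $h\log N\to0$, its ratio to the Wald length converges in probability to $z\sqrt{1+1/k}\,/\,\Phi^{-1}(1-\alpha/2)$. This limit tends to one as $k$ grows.

### 3.4 Removing the random seed

We aggregate over the auxiliary randomness by taking quantiles, as is done for repeated sample splits [29]. The blocks stay fixed. Put $\tau=k^{-1/2}$, with $k$ so large that $2^{2-k}<(1-\tau)\alpha$. Run Algorithm 1 with $(1-\tau)\alpha$ in place of $\alpha$, and define

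$$
L^\circ=\inf\{t:\mathbb P(\hat L\le t\mid\text{data})\ge\tau\},\qquad
U^\circ=\sup\{t:\mathbb P(\hat U\ge t\mid\text{data})\ge\tau\}.
$$

**Proposition 1.** *Under Assumption 1, the nonrandomized interval $[L^\circ,U^\circ]$ has coverage at least $1-\alpha$. If Assumption 2 also holds and $h\log N\to0$, its length is at most*

$$
2\sigma\{z\sqrt{1+1/k}+2k^{-1/4}+o_{\mathbb P}(1)\},
$$

*where $z$ corresponds to the level $(1-\tau)\alpha$.*

The coverage proof also applies to empirical quantiles from finitely many runs.

## 4 Illustration for Concrete Outcome Types

Consider a trial with $n$ patients. The regressor $Z$ contains the treatment indicator $T$, the baseline covariates and any chosen interactions. We condition on the regressors, so $v$ may depend on them.

### 4.1 Binary outcomes

Suppose that the outcomes are conditionally independent, with $\mathbb P(Y=1\mid Z)=g(Z^\top\beta)$. Then $N=n$, and $\mathcal I$ is the Fisher information. Theorem 2 covers the adjusted log odds ratio, subgroup log odds ratios, and their average over the enrolled patients.

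It also covers conditional risk ratios [4]. Suppose that treatment is assigned independently with probability $\pi_1$, and that the log risk ratio given the covariates $X$ is $(1,X^\top)\gamma$. By Bayes' rule,

$$
\mathbb P(T=1\mid Y=1,X)=g\big\{(1,X^\top)\gamma+\log(\pi_1/(1-\pi_1))\big\}.
$$

Applying Algorithm 1 to the patients with $Y=1$ thus gives valid intervals for contrasts of $\gamma$. No model for the baseline risk is needed.

### 4.2 Time-to-event outcomes

Suppose that patients are conditionally independent, with cumulative hazards $e^{Z^\top\beta}\Lambda_0(t)$ for a continuous $\Lambda_0$. Let censoring be independent of failure given $Z$. Form blocks of $m$ consecutive patients, discarding fewer than $m$ leftovers. Assumption 1 is then the usual partial likelihood property [13].

### 4.3 How many covariates can be included

For i.i.d. patients, let $\mathcal J$ be the information per patient. In the logistic model, $\mathcal J=\mathbb E\{g'(Z^\top\beta)ZZ^\top\}$. In the Cox model, it is the information of the full, unblocked partial likelihood [30]:

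$$
\mathcal J=\int\Big(s_2-\frac{s_1s_1^\top}{s_0}\Big)\,\mathrm d\Lambda_0,\qquad
s_r(t)=\mathbb E\big[\mathbf 1\{\text{at risk at }t\}\,e^{Z^\top\beta}Z^{\otimes r}\big].
$$

Put $\sigma_*^2=v^\top\mathcal J^{-1}v/n$.

**Assumption 3.** The patients are i.i.d. and follow the logistic or Cox model above. For fixed positive constants $B$, $C_1$ and $c_1$:

1. every coordinate of $Z$ is bounded by $C_1$ in absolute value, and $|Z^\top\beta|\le B$;
2. $\mathcal J\succeq c_1I$;
3. in the Cox model, follow-up ends at a time $t_*$, and the probability of being at risk at $t_*$ is at least $c_1$.

**Corollary 1.** *Suppose that Assumption 3 holds and $M\ge2B+1$.*

1. *For fixed tuning parameters there is $c>0$ such that, if $q\le cn/\log n$, the length of $[\hat L,\hat U]$ is $O_{\mathbb P}(\sigma_*)$.*
2. *For every $\varepsilon>0$, one can fix $k$, and $m$ in the Cox model, so that the following holds. If $q=o(n/\log n)$, then with probability tending to one both $[\hat L,\hat U]$ and $[L^\circ,U^\circ]$ have length at most $(1+\varepsilon)\,2\Phi^{-1}(1-\alpha/2)\,\sigma_*$.*

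## 5 The Order $n/\log n$ Cannot Be Improved

Consider a 1:1 Bernoulli trial with $s$ equally likely sites, where $s$ is a power of two. Code each site by the corresponding row $X$ of a Hadamard matrix whose first column consists of ones. Set $Z=(X^\top,TX^\top)^\top$, omitting the intercept in the Cox model. Thus $q$ is $2s$ or $2s-1$. In the Cox model, take $\Lambda_0(t)=t$ and censor everyone at time one.

Let $\mathcal P_s$ be the family in which controls have linear predictor zero, and treated patients at site $\nu$ have linear predictor $\eta_\nu\in[-\log9,\log9]$. The coefficient of $T$ is

$$
\theta=s^{-1}\sum_{\nu=1}^s\eta_\nu,
$$

the average conditional log odds ratio or log hazard ratio.

**Theorem 4.** *In both models, $\mathcal P_s$ satisfies Assumption 3 with absolute constants. For every $\gamma\in(0,1/2)$ there is $C_\gamma$ such that, if $C_\gamma n/\log n\le s\le n$, then*

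$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P_s}\ \mathbb P\big(|\hat\theta-\theta|\ge n^{-\gamma}\big)\ge\tfrac12 .
$$

*Moreover, every sequence of intervals with coverage at least $1-\alpha$ over $\mathcal P_s$ satisfies*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_s}\ \mathbb P\big(\text{length}\ge n^{-\gamma}\big)\ge1-2\alpha .
$$

The obstruction remains even though the covariate distribution, the baseline hazard and the censoring mechanism are known.

## 6 Conclusions

In correctly specified logistic and Cox models, coverage can be guaranteed for any number of covariates. Under Assumption 3, this guarantee has an arbitrarily small asymptotic cost when $q=o(n/\log n)$. Beyond a constant multiple of $n/\log n$, uniform inference at the parametric rate is impossible over that class.

These results have three limitations. First, the regression model must be correct, whereas the marginal inference in [3] needs only a working model. Second, the constants have not been optimized and we report no simulations. In a trial of modest size, the interval may be wide or equal to $\mathbb R$. Third, Theorem 4 is a worst-case statement. It does not exclude larger dimensions for special covariate distributions, or for models without treatment interactions. Improving the constants enough for routine use is the main practical problem that remains.

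## Appendix A: Auxiliary Results

We use three published inequalities.

**(F1) Matrix Chernoff bound [31].** Let $Y_a$ be independent positive semidefinite $q\times q$ matrices with $\|Y_a\|\le R$ and $\sum_a\mathbb EY_a\succeq\mu I$. For $t\in(0,1)$,

$$
\mathbb P\Big\{\lambda_{\min}\Big(\sum_aY_a\Big)\le(1-t)\mu\Big\}\le q\,e^{-t^2\mu/(2R)}.
$$

**(F2) Concentration for Laplace variables [32, 33].** Let $V$ have independent coordinates with density $e^{-|u|}/2$. Suppose that $F$ is $L_2$-Lipschitz for the Euclidean norm and $L_1$-Lipschitz for the $\ell_1$ norm. Then, for an absolute constant $c>0$,

$$
\mathbb P\{|F(V)-\mathbb EF(V)|\ge t\}\le2\exp\{-c\min(t^2/L_2^2,\ t/L_1)\}.
$$

**(F3) Normal approximation in mean [34].** Let $Y_a$ be independent and centered, with total variance $s^2>0$. Their sum can be coupled with a standard normal variable $G$ so that

$$
\mathbb E\Big|\sum_aY_a-sG\Big|\le s^{-2}\sum_a\mathbb E|Y_a|^3.
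$$

**Lemma 1.** *Let $X_a$ be independent with $|X_a|\le\bar c$, and let $z\ge0$. Put $\Delta=\sum_a(X_a-\mathbb EX_a)$ and $Q=\sum_aX_a^2$. Then*

$$
\mathbb P\{\Delta>z\sqrt Q+2^k(2+z)\bar c\}\le1-\Phi(z)+2^{-k}.
$$

*Proof.* Let $s^2=\operatorname{var}\Delta\le\mathbb EQ$. The case $s=0$ is trivial. Otherwise (F3) gives $\mathbb E|\Delta-sG|\le2\bar c$. Also,

$$
\mathbb E\big(\sqrt{\mathbb EQ}-\sqrt Q\big)^2\le\operatorname{var}(Q)/\mathbb EQ\le\bar c^2,
$$

so $\mathbb E(s-\sqrt Q)_+\le\bar c$. On the event $G\le z$,

$$
\Delta-z\sqrt Q\le|\Delta-sG|+z(s-\sqrt Q)_+ .
$$

The right side has expectation at most $(2+z)\bar c$. Markov's inequality completes the proof. ∎

## Appendix B: Proofs of the Main Theoretical Results

### Proof of Theorem 1

Put $\eta_a=D_a^\top\beta$, $r_a=M+|\eta_a|$ and $w_a=g(|\eta_a|)$. Let $s_a$ be the sign of $\eta_a$, with $s_a=1$ when $\eta_a=0$. Then $\mathbb P(S_a=s_a)=w_a$. Define

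$$
\xi_a=\begin{cases}
S_a(E_a+|\eta_a|-S_a\eta_a),&K_a=1,\\
-s_aE_a,&K_a=0,\ S_a=s_a,\ E_a<2|\eta_a|,\\
0,&\text{otherwise.}
\end{cases}
$$

*The hidden errors are symmetric.* The $\xi_a$ are independent. We compute the density of $s_a\xi_a$ at a point $y\neq0$.

- Values $y>0$ come from $K_a=1$ and $S_a=s_a$. The density is $w_ae^{-|y|/2}/4$.
- Values $y<-2|\eta_a|$ come from $K_a=1$ and $S_a=-s_a$. The density is $(1-w_a)e^{|\eta_a|}e^{-|y|/2}/4=w_ae^{-|y|/2}/4$.
- Values $-2|\eta_a|<y<0$ come from the second case in the definition. The density is again $w_ae^{-|y|/2}/4$.

Hence

$$
\xi_a\text{ has density }\tfrac14w_ae^{-|y|/2}\text{ off zero, and mass }1-w_a\text{ at zero.} \tag{7}
$$

*The two losses agree on the region (3).* Define the convex function

$$
\mathcal L_\xi^*(\delta)=\sum_{a\in A}\big(|\xi_a-D_a^\top\delta|-r_a\big)_+^2 .
$$

We claim that

$$
\mathcal L(b)=\mathcal L_\xi^*(b-\beta)\qquad\text{whenever }\max_a|D_a^\top b|\le M. \tag{8}
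$$

Fix $a$, and write $u=D_a^\top b$ and $d=u-\eta_a$. Then $|d|\le r_a$, so

$$
(|\xi_a-d|-r_a)_+=\{|\xi_a|-\operatorname{sign}(\xi_a)\,d-r_a\}_+ .
$$

If $K_a=1$, the expression in braces equals $E_a-M-S_au$. In the second case of the definition, it equals $(E_a-2|\eta_a|)+(s_au-M)$, which is negative. In the third case it equals $-r_a$. This proves (8).

*Conclusion.* Let $\delta^*(\xi)$ be the minimizer of $\mathcal L_\xi^*$ when it is unique, and zero otherwise. Since $\mathcal L_{-\xi}^*(-\delta)=\mathcal L_\xi^*(\delta)$, the map $\delta^*$ is odd. By (7), $\delta^*(\xi)$ has a symmetric law. If the fit is accepted, (8) shows that $\tilde\beta-\beta$ is a strict local minimizer of $\mathcal L_\xi^*$. By convexity, it is the unique global minimizer. ∎

### Proof of Theorem 2

Let $\mathcal F$ be generated by the fold labels, the chosen pairs and their informativeness indicators, and all data and auxiliary variables of fold $0$. Given $\mathcal F$, the signs in folds $1,\dots,k$ are independent and satisfy (1), by (4). Theorem 1 supplies conditionally independent symmetric vectors $\delta_1^*,\dots,\delta_k^*$.

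If fit $0$ is not accepted or $\hat H$ is singular, the interval is $\mathbb R$. Otherwise define

$$
\mu(\delta)=v^\top\delta-2\sum_{a\in J}\sum_{\text{pairs of }a}\omega_{il}(\tilde\beta_0)\,(x^\top D_{il})\sinh(D_{il}^\top\delta/2). \tag{9}
$$

This function is odd and $\mathcal F$-measurable. Therefore

$$
\mathbb P\{\mu(\delta_j^*)>0\text{ for all }j=1,\dots,k\mid\mathcal F\}\le2^{-k}.
$$

Now condition also on all remaining variables of the pilot folds. Suppose that all fits are accepted and that $\mu(\delta_j^*)\le0$ for some $j$. Take the first such $j$. This choice does not involve the outcomes in the main sample.

The variables $X_{aj}$, $a\in J$, are conditionally independent. By (5), they are bounded in absolute value by $\bar c_j$. By (6), the conditional mean of $\hat\theta_j$ is $\theta+\mu(\delta_j^*)\le\theta$. Thus $\hat L>\theta$ forces $\hat\theta_j$ to exceed its conditional mean by more than $\ell_j$. Lemma 1 gives

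$$
\mathbb P(\hat L>\theta)\le2^{-k}+1-\Phi(z)+2^{-k}=\alpha/2.
$$

Reversing all signs proves the bound for $\hat U$. ∎

### Concentration of the pilot

**Lemma 2.** *Assume (1) and $\max_a|D_a^\top\beta|\le M-1$. Suppose that $G=\sum_{a\in A}D_aD_a^\top$ is invertible, and put $h_A=\max_aD_a^\top G^{-1}D_a$. There are a constant $c=c(M)>0$ and an event $\mathcal E$ with the following properties.*

1. *The fit is accepted on $\mathcal E$, and $\mathbb P(\mathcal E^c)\le3|A|e^{-c/h_A}$.*
2. *For every $t>0$ and every odd function $f$ with $|f(\delta)-f(\delta')|\le\|G^{1/2}(\delta-\delta')\|$,*

$$
\mathbb P\{\mathcal E,\ |f(\tilde\beta-\beta)|\ge t\}\le2\exp\{-c\min(t^2,\ t/\sqrt{h_A})\}.
$$

*Proof.* After a linear change of coordinates, we may take $G=I$. Keep the notation of the proof of Theorem 1, so that $r_a<2M$. Put $\varphi_a(y)=\frac12(|y|-r_a)_+^2$ and

$$
\bar{\mathcal L}_\xi(\delta)=\sum_a\{\varphi_a(\xi_a-D_a^\top\delta)+\varphi_a(D_a^\top\delta)\}.
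$$

*Strong convexity.* If $|\xi_a|\ge4M$, then for every real $d$ at least one of $|d|$ and $|\xi_a-d|$ exceeds $r_a$. The function $d\mapsto\varphi_a(\xi_a-d)+\varphi_a(d)$ is then $1$-strongly convex. With $\lambda=e^{-2M}/4$, define the symmetric set

$$
\mathcal G=\Big\{\xi:\ \sum_a\mathbf 1\{|\xi_a|\ge4M\}D_aD_a^\top\succeq\lambda I\Big\}.
$$

By (7), $\mathbb P(|\xi_a|\ge4M)=w_ae^{-2M}\ge2\lambda$. So (F1) gives $\mathbb P(\xi\notin\mathcal G)\le qe^{-\lambda/(4h_A)}$. For $\xi\in\mathcal G$, the function $\bar{\mathcal L}_\xi$ is $\lambda$-strongly convex. Its minimizer $\bar\delta(\xi)$ is odd in $\xi$.

*Lipschitz dependence on the errors.* Define the seminorm

$$
\mathsf N(y)=\sup\Big\{\Big\|\sum_at_aD_a\Big\|:\ |t_a|\le|y_a|\text{ for all }a\Big\}\le\min\{\|y\|,\ \sqrt{h_A}\,\|y\|_1\}.
$$

Each $\varphi_a'$ is $1$-Lipschitz. For $\xi,\xi'\in\mathcal G$, strong convexity therefore yields

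$$
\lambda\|\bar\delta(\xi)-\bar\delta(\xi')\|
\le\big\|\nabla\bar{\mathcal L}_\xi(\bar\delta(\xi'))-\nabla\bar{\mathcal L}_{\xi'}(\bar\delta(\xi'))\big\|
\le\mathsf N(\xi-\xi').
$$

Given $f$ as in the statement, set

$$
F_0(\xi)=\inf_{\xi'\in\mathcal G}\{f(\bar\delta(\xi'))+\mathsf N(\xi-\xi')/\lambda\},\qquad
F(\xi)=\tfrac12\{F_0(\xi)-F_0(-\xi)\}.
$$

The function $F$ is odd and $1/\lambda$-Lipschitz for $\mathsf N$. It equals $f\circ\bar\delta$ on $\mathcal G$.

*Concentration.* By (7), $\xi_a$ has the law of $2\operatorname{sign}(V_a)(|V_a|+\log w_a)_+$, where $V_a$ is standard Laplace. This transformation is odd and $2$-Lipschitz. Hence $\mathbb EF(\xi)=0$, and (F2) gives

$$
\mathbb P\{\xi\in\mathcal G,\ |f(\bar\delta(\xi))|\ge t\}\le2\exp\{-c\min(t^2,\ t/\sqrt{h_A})\}. \tag{10}
$$

*Acceptance.* Let $\mathcal E$ be the event that $\xi\in\mathcal G$ and $\max_a|D_a^\top\bar\delta(\xi)|<1$. Apply (10) with $f(\delta)=D_a^\top\delta/\sqrt{h_A}$ and $t=h_A^{-1/2}$. Since $q\le|A|$, a union bound gives the stated bound on $\mathbb P(\mathcal E^c)$.

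On $\mathcal E$, the point $\beta+\bar\delta(\xi)$ lies in the open region (3). Throughout that region the terms $\varphi_a(D_a^\top\delta)$ vanish, so (8) gives $2\bar{\mathcal L}_\xi(\delta)=\mathcal L(\beta+\delta)$. Thus $\beta+\bar\delta(\xi)$ is a strict local minimizer of the convex function $\mathcal L$. The fit is accepted, and $\tilde\beta-\beta=\bar\delta(\xi)$. The second claim now follows from (10). ∎

### Proof of Theorem 3

The algorithm is equivariant under linear reparameterization and under scaling of $v$. We may therefore assume that $\mathcal I=I$ and $\|v\|=\sigma=1$. Then

$$
\|D_{il}\|^2\le h,\qquad \|H_a(\beta)\|\le mh,\qquad q=\operatorname{tr}\mathcal I\le Nmh.
$$

Write $\delta_j=\tilde\beta_j-\beta$.

**Step 1: the pilots.** Let $G_j$ be the Gram matrix of the informative pairs in fold $j$. By (4), $\omega_{il}(\beta)\le\mathbb EI_{il}$, and hence $\mathbb EG_j\succeq\rho\binom m2^{-1}I$. By (F1), $G_j\succeq cI$ except with probability $qe^{-c/h}$. This probability tends to zero if $c_0$ is small.

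Apply Lemma 2 conditionally on the labels, the pairs and their informativeness. On the event just described, $h_A\le Ch$. Put

$$
\epsilon=C'\sqrt{h\log N}.
$$

Choose $C'$ large, and then $c_0$ small enough that $\epsilon\le1$. For any pair, Lemma 2 bounds the probability of $\mathcal E\cap\{|D_{il}^\top\delta_j|>\epsilon\}$ by $2e^{-c\epsilon^2/h}\le2N^{-2}$. There are at most $Nm^2$ pairs. So, with probability tending to one, all fits are accepted and

$$
\max_{0\le j\le k}\ \max_{\text{pairs}}|D_{il}^\top\delta_j|\le\epsilon. \tag{11}
$$

On this event, the ratios $p_i(R;\tilde\beta_0)/p_i(R;\beta)$ and $\omega_{il}(\tilde\beta_0)/\omega_{il}(\beta)$ lie in $[e^{-\epsilon},e^\epsilon]$ whenever they are defined.

**Step 2: the direction $x$.** Let $H=\sum_{a\in\text{fold }0}H_a(\beta)$ and $\mathcal I_J=\sum_{a\in J}\mathcal I_a$. These are sums of independent positive semidefinite matrices of norm at most $mh$. Their means are $\rho I$ and $\kappa I$. Consequently,

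$$
\mathbb E\|(H-\rho I)v\|^2\le mh,\qquad \mathbb E\|(\mathcal I_J-\kappa I)v\|^2\le mh.
$$

By (F1), $H\succeq\rho I/2$ with probability tending to one. Under (11), $e^{-2\epsilon}H\preceq\hat H\preceq e^{2\epsilon}H$, so $\|\hat H^{-1}-H^{-1}\|\le C\epsilon$. Since $\mathcal I_J\preceq I$, we obtain

$$
\|x-v/\kappa\|=O_{\mathbb P}(\epsilon),\qquad \|v-\mathcal I_Jx\|=O_{\mathbb P}(\epsilon). \tag{12}
$$

**Step 3: the bias.** Let $\chi$ be the odd $C^1$ function that equals $2\sinh(d/2)$ on $[-\epsilon,\epsilon]$ and is affine on each side of this interval. Then $|\chi'-1|\le\epsilon$. Let $f$ be the function (9) with $2\sinh(\cdot/2)$ replaced by $\chi$. It is odd and $\mathcal F$-measurable, and

$$
\nabla f(\delta)=v-\Big\{\sum_{a\in J}\sum_{\text{pairs of }a}\omega_{il}(\tilde\beta_0)\,\chi'(D_{il}^\top\delta)\,D_{il}D_{il}^\top\Big\}x.
$$

When (11) holds for $j=0$, the matrix in braces differs from $\mathcal I_J$ by at most $C\epsilon$ in norm, uniformly in $\delta$. By (12), the Lipschitz constant of $f$ is $O_{\mathbb P}(\epsilon)$. Lemma 2, applied conditionally on $\mathcal F$, gives $f(\delta_j)=O_{\mathbb P}(\epsilon)$ for $j\ge1$. Under (11), $f(\delta_j)=\mu(\delta_j)$. Thus

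$$
\mu(\delta_j)=O_{\mathbb P}(\epsilon),\qquad j=1,\dots,k. \tag{13}
$$

**Step 4: the sampling error.** Put $X_a^\circ=v^\top U_a(\beta,\beta)/\kappa$. Under (11), formula (5) gives

$$
|X_{aj}-X_a^\circ|\le C\sum_{\text{steps }(R,i)}\ \sum_{l\in R}p_l(R;\beta)\big\{|D_{il}^\top(x-v/\kappa)|+\epsilon|D_{il}^\top v|\big\}.
$$

There are at most $m$ steps, and at each step unit $i$ is selected with probability $p_i(R;\beta)$. Let $\mathbb E'$ denote expectation given the labels and all pilot folds. The Cauchy–Schwarz inequality and (12) imply

$$
\sum_{a\in J}\mathbb E'(X_{aj}-X_a^\circ)^2
\le C\big\{(x-v/\kappa)^\top\mathcal I_J(x-v/\kappa)+\epsilon^2v^\top\mathcal I_Jv\big\}=O_{\mathbb P}(\epsilon^2). \tag{14}
$$

Recall that $W=\sum_{a\in J}X_a^\circ$, $\mathbb E'X_a^\circ=0$ and $\mathbb E'\hat\theta_j=\theta+\mu(\delta_j)$. Independence of the blocks, (13) and (14) give

$$
\hat\theta_j-\theta=W+O_{\mathbb P}(\epsilon).
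$$

**Step 5: the half-width.** The variables $\mathbf 1\{a\in J\}X_a^\circ$ are independent, centered and bounded by $C\sqrt h$. Their total variance is $1/\kappa=1+1/k$. Since $h\to0$, Lindeberg's theorem gives the stated limit of $W$.

The sum of their squares has mean $1/\kappa$ and variance at most $Ch$. By (14) and the triangle inequality,

$$
\Big(\sum_{a\in J}X_{aj}^2\Big)^{1/2}=\sqrt{1+1/k}+O_{\mathbb P}(\epsilon).
$$

Finally, $\bar c_j=O_{\mathbb P}(\sqrt h)$ by (11) and (12). Hence $\ell_j=z\sqrt{1+1/k}+O_{\mathbb P}(\epsilon)$. Since $k$ is fixed, taking the minimum and maximum over $j$ proves the theorem. ∎

### Proof of Proposition 1

If $L^\circ>\theta$, then $\mathbb P(\hat L>\theta\mid\text{data})>1-\tau$. By Theorem 2 and Markov's inequality, this has probability at most $\alpha/2$. The upper endpoint is handled in the same way.

For the length, use the normalization in the previous proof, and put $W_0=\sum_av^\top U_a(\beta,\beta)$. Given the data, $W-W_0$ has mean zero and variance

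$$
k^{-1}\sum_a\{v^\top U_a(\beta,\beta)\}^2=k^{-1}+o_{\mathbb P}(1).
$$

Chebyshev's inequality gives

$$
\mathbb P\big(|W-W_0|>2k^{-1/4}\mid\text{data}\big)\le\tau/4+o_{\mathbb P}(1).
$$

The remainders in Theorem 3 are now $o_{\mathbb P}(1)$. For fixed $t>0$, their conditional probability of exceeding $t$ in absolute value is therefore $o_{\mathbb P}(1)$. It follows that, with probability tending to one,

$$
[L^\circ,U^\circ]\subset\big[\theta+W_0\pm(z\sqrt{1+1/k}+2k^{-1/4}+t)\big].
$$

As $t$ is arbitrary, the result follows. ∎

## Appendix C: Proofs for Sections 4 and 5

### Proof of Corollary 1

In the logistic model, $\mathbb E\mathcal I=n\mathcal J$, where the expectation is now over the regressors.

For the Cox model, let $y_i(t)=\mathbf 1\{i\text{ at risk at }t\}e^{Z_i^\top\beta}$. The failure intensity of a block is $\sum_ly_l(t)\,\mathrm d\Lambda_0(t)$. Therefore

$$
\mathbb E\mathcal I_a=\binom m2\int\mathbb E\frac{y_1y_2D_{12}D_{12}^\top}{\sum_{l=1}^my_l}\,\mathrm d\Lambda_0,\qquad
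\mathcal J=\frac12\int\frac{\mathbb E(y_1y_2D_{12}D_{12}^\top)}{s_0}\,\mathrm d\Lambda_0,
$$

with $0/0=0$. We have $y_i\le e^B$, and $s_0\ge c_1e^{-B}$ on $[0,t_*]$. Given patients 1 and 2, the mean of $\sum_ly_l$ is thus at most $(m+C_0)s_0$, where $C_0=2e^{2B}/c_1$. Jensen's inequality yields

$$
\mathbb E\mathcal I\succeq\frac{m-1}{m+C_0}\,(n-m)\,\mathcal J .
$$

Let $\zeta=(m-1)/(m+C_0)$ in the Cox model, and $\zeta=1$ in the logistic model. In both models,

$$
D_{il}^\top\mathcal J^{-1}D_{il}\le Cq,\qquad \|\mathcal J^{-1/2}\mathcal I_a\mathcal J^{-1/2}\|\le Cmq.
$$

If $q\le cn/\log n$ with $c$ small, (F1) shows that $\mathcal I\succeq\zeta n\mathcal J/2$ with probability tending to one. On this event, $h\le Cq/n$ and $\sigma^2\le2\sigma_*^2/\zeta$. If $q=o(n/\log n)$, the same inequality gives $\sigma^2\le\{1+o_{\mathbb P}(1)\}\sigma_*^2/\zeta$. Moreover, $|D_{il}^\top\beta|\le2B\le M-1$.

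Theorem 3 and Proposition 1 hold along every admissible sequence of designs, so they apply conditionally on the regressors. This proves the first claim. For the second, choose $k$ large and, in the Cox model, choose $m$ so that $\zeta$ is close to one. ∎

### Proof of Theorem 4

*The regularity conditions.* The coordinates of $Z$ are bounded by one. With the intercept included,

$$
\mathbb EZZ^\top=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}\otimes I_s\succeq cI.
$$

The covariance of the remaining coordinates is a Schur complement of this matrix, so it is also at least $cI$. The weights $g'(Z^\top\beta)$ are bounded above and below. So are the weights $\exp(Z^\top\beta-te^{Z^\top\beta})$ for $0\le t\le1$. Hence $\mathcal J\succeq cI$ in both models. The probability of being at risk at time one is at least $e^{-9}$.

*Two priors.* Write $\eta_\nu=\psi(u_\nu)$, where

$$
\psi(u)=\log\frac{1+u}{1-u}\ \text{ (logistic)},\qquad \psi(u)=\log(1+u)\ \text{ (Cox)}.
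$$

Let $d$ be the smallest odd integer with $d\ge(\gamma/2)\log_2n$. Under the prior $\Pi_\pm$, set $u_\nu=\frac45\cos\phi_\nu$. The angles $\phi_\nu$ are independent, with density $(1\pm\cos d\phi)/\pi$ on $[0,\pi]$. Both priors are supported in $\mathcal P_s$. They give $u_\nu$ the same moments of every order below $d$.

The identity

$$
\log\big(1+\tfrac45\cos\phi\big)=-\log\tfrac54+2\sum_{j\ge1}\frac{(-1)^{j+1}}{j\,2^j}\cos j\phi
$$

shows that the prior means $\theta_\pm$ of $\theta$ satisfy, in either model,

$$
\Delta:=\theta_+-\theta_-\ge\frac{2^{1-d}}d\ge\frac{n^{-\gamma/2}}{2d}.
$$

The prior variance of $\theta$ is $O(1/s)=o(\Delta^2)$. So $|\theta-\theta_\pm|\le\Delta/4$ with $\Pi_\pm$-probability tending to one.

*The two mixtures are indistinguishable.* Condition on the sites and treatments, and let $n_\nu$ be the number of treated patients at site $\nu$. Relative to $u=0$, one such patient has likelihood ratio $1\pm u$ in the logistic model. In the Cox model the ratio is $(1+u)^{\iota}e^{-ut}$, where $\iota\in\{0,1\}$ indicates failure and $t\le1$ is the observed time.

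The likelihood ratio for the site is therefore an entire function of $u$, bounded in modulus by $e^{2n_\nu|u|}$. By Cauchy's estimate, its $j$th Taylor coefficient is at most $e^{2Rn_\nu}R^{-j}$ in modulus, for any $R\ge2$. The terms with $j<d$ cancel between the two priors. The total variation distance between the two mixtures at this site is thus at most $2e^{2Rn_\nu}R^{-d}$.

Sum over sites, and average over $n_\nu\sim\text{Binomial}(n,1/(2s))$. The distance between the two mixture laws of the full data is at most

$$
2sR^{-d}\exp(e^{2R}n/s).
$$

Take $R=2^{6/\gamma}$ and $C_\gamma=e^{2R}$. Then $R^{-d}\le n^{-3}$ and the exponential factor is at most $n$. The distance is at most $2/n$.

*Conclusion.* For large $n$, we have $\Delta/4>n^{-\gamma}$. Comparing any estimator with $(\theta_++\theta_-)/2$ gives a test between the two mixtures. Its two error probabilities sum to at least $1-2/n$, which proves the first claim.

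Now take an interval with uniform coverage $1-\alpha$. Under the mixture for $\Pi_\pm$, it meets $[\theta_\pm-\Delta/4,\theta_\pm+\Delta/4]$ with probability at least $1-\alpha-o(1)$. Under either mixture, it therefore meets both sets with probability at least $1-2\alpha-o(1)$. Its length is then at least $\Delta/2$. ∎
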